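# Visit control in Times Square sampling: a sharp condition for free energy estimation in polynomial time

Claude

*Autonomous unpublished manuscript*

## Abstract

Simulated tempering works well only when it is given the free energies that it is meant to compute. On-the-fly methods learn them during the run, but with the $1/t$ gain that minimizes the asymptotic variance, their initial transient can be exponentially long. Times Square sampling (TSS) was designed to shorten this transient by *visit control*, a feedback from the rung visit counts. Here we determine exactly when this makes the transient polynomial. We study the basic algorithm (one window, one replica, no history forgetting), with visit-control exponent $\eta$ and a regularization that may decay as $t^{-\theta}$. Our only mixing assumption is a Poincaré inequality for the single chain that uses the exact free energies. If $0<\min(\eta,\theta)<1$, the transient is polynomial in the Poincaré constant, the initial error, the logarithm of the initial density ratio, and the bounds on the allocation rule. Afterward, the error obeys a Gaussian tail bound whose variance is, to leading order, that of a simulation given the exact weights. For all other exponents, we construct problems on which the transient is exponential. The originally recommended settings belong to the second class, and letting the regularization decay as $t^{-1/2}$ moves them into the first.

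## Introduction

Simulated tempering¹˒² samples a difficult distribution by letting a Markov chain move among a family of related distributions, called rungs. To visit every rung, the chain needs weights that cancel the rungs' normalizing constants. These constants, or equivalently the free energies, are usually the object of the calculation. Wang–Landau sampling,³ stochastic approximation Monte Carlo,⁴ and self-adjusted mixture sampling⁵ therefore learn the weights during the simulation. The asymptotically optimal gain for these recursions is of order $1/t$. Because the harmonic series diverges slowly, this gain can take exponential time to correct a poor estimate.

Predescu, Snarski, Robinson-Mosher, Sritharan, Szalay, and Shaw⁶ addressed this slowdown in Times Square sampling (TSS). Their visit-control mechanism lowers the target probability of over-visited rungs, which both redirects the sampler and amplifies the updates. They observed large speedups in simulations, and proved almost sure convergence for bounded iterates. Their explanation of the speedup concerns a mean-field equation in which the visit frequencies are held at steady state. In the actual algorithm, the frequencies and the estimates evolve with the same gain, and the sampler may be far from equilibrium. It has remained open whether visit control makes the slowdown polynomial.

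Earlier theory does not settle this. Convergence theorems for related algorithms⁷⁻⁹ do not give polynomial bounds on the transient, and exit-time estimates concern specific small models.¹⁰ Finite-time bounds for adaptive Markov chains typically assume that every kernel the adaptation might select mixes rapidly,¹¹ which fails for tempering with incorrect weights. Annealing algorithms have strong guarantees,¹²⁻¹⁴ but need a good sampler for each rung separately. Learning the weights one rung at a time¹⁵ needs a mixing bound for every truncated ladder. Recent quantitative work on feedback from visit counts¹⁶˒¹⁷ treats targets whose weights are given.

Here we show that TSS has a polynomial transient whenever simulated tempering *with the exact weights* has a polynomial Poincaré constant, provided that the feedback has intermediate strength. Individual rungs may be arbitrarily metastable. The algorithm need not know the relaxation time, the initial error, or the length of the run, and its iterates are never projected. We also show that the condition on the feedback is necessary. Feedback that is too weak can turn exact initial estimates into an exponentially long-lived error. Feedback that is too strong can trap the sampler for an exponentially long time.

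Section 1 states the results, and Section 2 discusses their consequences for implementation. The proofs are in the Supplementary Materials (SM).

## 1. Mathematical background and main results

### 1.1 The ideal simulated tempering chain

Let $\mathcal S$ be a state space with a $\sigma$-finite measure $dx$. For $k\in[K]=\{1,\dots,K\}$, let $H_k:\mathcal S\to(-\infty,\infty]$ be measurable, with at least one $H_k$ finite at each point. Write $\rho_k=e^{-H_k}/Z_k^\star$ for the normalized densities, and $F_k^\star=-\log Z_k^\star$. Each rung has a Markov kernel $\mathcal T_k$ that leaves $\rho_k$ invariant. It need not be reversible or ergodic.

For $w\in(0,\infty)^K$, define

$$
m_w=\sum_k w_k\rho_k,\qquad p_k^w=\frac{w_k\rho_k}{m_w},\qquad P_w(x,\cdot)=\sum_k p_k^w(x)\,\mathcal T_k(x,\cdot).
$$

Thus $P_w$ selects a rung and then moves the state, and it leaves $m_w$ invariant. We write $|w|=\sum_k w_k$, and $\|f\|_w$ for the norm of $L^2(m_w)$. The Dirichlet form is linear in the weights, with nonnegative terms:

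$$
\mathcal E_w(f)=\int f(f-P_wf)\,m_w=\sum_k w_k\int f(f-\mathcal T_kf)\,\rho_k. \tag{1}
$$

TSS allows the desired rung density to depend on unknown averages. Let $\psi_1,\dots,\psi_M$ be observables with values in $[-1,1]$, and set $\mu^\star_{ki}=\int\psi_i\rho_k$. The *allocation rule* $\gamma$ maps $[-1,1]^{KM}$ to probability vectors on $[K]$. A fixed rung density is the case $M=0$.

Set $\gamma^\star=\gamma(\mu^\star)$ and $\rho=m_{\gamma^\star}$. We call $P_{\gamma^\star}$ the *ideal chain*. Our only mixing assumption is

$$
\operatorname{Var}_\rho(f)\le\tau\,\mathcal E_{\gamma^\star}(f),\qquad f\in L^2(\rho). \tag{2}
$$

For reversible kernels, the best $\tau$ is the inverse spectral gap of the ideal chain. Spectral gap bounds for simulated tempering on $\mathcal S\times[K]$, such as those of ref. 18, imply (2) by restriction to functions of $x$.

Let $\sigma_{jk}^2$ be the asymptotic variance of $\varphi=(\rho_j-\rho_k)/\rho$ along the ideal chain. Explicitly, if $f$ is the mean-zero solution of $f-P_{\gamma^\star}f=\varphi$, then

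$$
\sigma_{jk}^2=\|f\|_{\gamma^\star}^2-\|P_{\gamma^\star}f\|_{\gamma^\star}^2\le 2\tau\|\varphi\|^2_{\gamma^\star}\le2\tau\left(\frac1{\gamma_j^\star}+\frac1{\gamma_k^\star}\right). \tag{3}
$$

This is the asymptotic variance of the importance sampling estimate of $F_j^\star-F_k^\star$ in a simulation that uses the exact weights from the start.

### 1.2 The TSS recursions

Fix $\eta\ge0$, $\theta\in[0,\infty]$, and $\epsilon\in(0,1)$. Put $\epsilon_t=\epsilon t^{-\theta}$, with $\epsilon_t=0$ if $\theta=\infty$. The regularized and unregularized algorithms of ref. 6 are the cases $\theta=0$ and $\theta=\infty$.

We start the clock at $t=1$ with *tilts* $o_k^1=1$, so that the tilts never vanish. The initial estimates $Z^1_k>0$ and $\mu^1_{ki}\in[-1,1]$ are deterministic. At time $t$, set $\gamma^t=\gamma(\mu^t)$ and

$$
\pi_k^t=(1-\epsilon_t)\frac{\gamma_k^t(o_k^t)^{-\eta}}{\sum_\ell\gamma_\ell^t(o_\ell^t)^{-\eta}}+\epsilon_t\gamma_k^t. \tag{4}
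$$

Choose $\mathcal K^{t+1}=k$ with probability proportional to $\pi_k^te^{-H_k(X^t)}/Z_k^t$, and draw $X^{t+1}$ from $\mathcal T_{\mathcal K^{t+1}}(X^t,\cdot)$. With

$$
I_k=\frac{e^{-H_k(X^{t+1})}}{\sum_\ell\pi_\ell^te^{-H_\ell(X^{t+1})}/Z_\ell^t},\qquad \xi_{ki}^t=Z_k^t\mu_{ki}^t,
$$

the updates are

$$
Z_k^{t+1}=\frac{tZ_k^t+I_k}{t+1},\qquad
\xi_{ki}^{t+1}=\frac{t\xi_{ki}^t+I_k\psi_i(X^{t+1})}{t+1},\qquad
o_k^{t+1}=\frac{to_k^t+\mathbf 1\{\mathcal K^{t+1}=k\}/\gamma_k^t}{t+1}. \tag{5}
$$

These are equations (37)–(39) of ref. 6. The estimates are $F_k^t=-\log Z_k^t$, and their error is

$$
E_t=\max_{j,k}\left|(F_j^t-F_k^t)-(F_j^\star-F_k^\star)\right|.
$$

For the analysis, define $S_k^t=tZ_k^t/Z_k^\star$ and $w_k^t=\pi_k^t/S_k^t$. Then $X^{t+1}$ is drawn from $P_{w^t}(X^t,\cdot)$, and

$$
S_k^{t+1}=S_k^t+\frac1t\,\frac{\rho_k}{m_{w^t}}(X^{t+1}),\qquad E_t=\log\frac{S_{\max}^t}{S_{\min}^t}. \tag{6}
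$$

### 1.3 Theoretical results

A problem has *size at most $N$*, where $N\ge10$, if the following hold.

- Inequality (2) holds with $\tau\le N$.
- $E_1\le N$, and $X^1$ has a density bounded by $e^N\rho$.
- $M\le N$, the rule $\gamma$ is $N$-Lipschitz in the maximum norm, and $\gamma_k\ge1/N$ everywhere.

In particular, $K\le N$. On a finite state space, the second condition allows any starting point with $\rho(x)\ge e^{-N}$.

The behavior of TSS is determined by

$$
\beta=\min(\eta,\theta).
$$

**Theorem 1.** *Suppose $0<\beta<1$. There are $C,c>0$, depending only on $(\eta,\theta,\epsilon)$, such that the following hold for every problem of size at most $N$ and every $\delta\in[e^{-N},1)$.*

*I. With probability at least $1-\delta$, simultaneously for all $t\ge N^C$,*

$$
E_t\le t^{-c},\qquad\|\mu^t-\mu^\star\|_\infty\le t^{-c},\qquad\|o^t-\mathbf 1\|_\infty\le t^{-c}.
$$

*II. For each $t\ge N^C$ and each pair $j,k$, with probability at least $1-\delta$,*

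$$
\left|(F_j^t-F_k^t)-(F_j^\star-F_k^\star)\right|\le\left(\sigma_{jk}+t^{-c}\right)\sqrt{\frac{2\log(4/\delta)}{t}}.
$$

Thus, not knowing the free energies or the allocation costs a polynomial number of initial steps and leaves the leading variance unchanged.

**Theorem 2.** *Suppose $\beta=0$ or $\beta\ge1$. There are $C,c>0$ such that, for every large integer $L$, there is a problem of size at most $L^C$ for which*

$$
\mathbb P\left(E_t\ge1\text{ for all }L^C\le t\le e^{cL}\right)\ge\tfrac12.
$$

*The state space is finite, the kernels are reversible, and $\gamma$ is uniform. If $\beta=0$, the initial estimates are exact. If $\beta\ge1$, three rungs suffice.*

The proof of Theorem 1 starts from (6). Averaged against $m_w/|w|$, the increment of $S_k$ is $1/(t|w|)$ for every $k$. The differences $S_j-S_k$ should therefore be approximately conserved, and the error should disappear as the $S_k$ grow together.

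This averaging appears to need a spectral gap for $P_w$, which can be exponentially small. The next proposition shows that these particular observables can be controlled without one.

**Proposition 1.** *Consider a problem of size at most $N$. Suppose $\int\nu\,dx=0$ and $|\nu|\le\sum_k\rho_k$. For any weights $w$, the function $\phi_w^\nu=w_{\min}\nu/m_w$ satisfies $|\phi_w^\nu|\le1$ and*

$$
\left|\int\phi_w^\nu f^2m_w\right|\le\zeta\|f\|_w^2+\frac{N^3}{\zeta}\mathcal E_w(f)\qquad\text{for all }\zeta>0\text{ and }f\in L^2(m_w).
$$

The condition $\beta<1$ makes the weights move slowly enough for this estimate to apply to the adaptive process. The condition $\beta>0$ forces every rung to receive a substantial share of the visits, which starts the common growth of the $S_k$.

### 1.4 Examples

Two examples prove Theorem 2; the calculations are in Section S6. Like the uniform-distribution example of ref. 6, both use Hamiltonians that take the value $+\infty$.

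*Weak feedback ($\beta=0$).* Take $K=L$, and let $\rho_k$ be uniform on $\{0,k\}$. The sampler initially rests at state 1 for a polynomial time. Only $S_1$ grows during this period, and its logarithm increases by an amount of order at least $K$. The average of all the $\log S_k$ can grow only as $O(\log t)$, so the other rungs need exponential time to catch up.

*Strong feedback ($\beta\ge1$).* On $\{0,\dots,L\}$, let $\rho_1$ be uniform, let $\rho_2(x)\propto e^{-\kappa x}$, and let $\rho_3$ be concentrated at $L$. The ideal chain crosses the interval by diffusing in rung 1. Under TSS, the absence of visits to rung 3 keeps the updates large. The weights then track the current position so closely that rung 2 retains a constant probability everywhere. Its drift toward 0 keeps the sampler from reaching rung 3.

## 2. Implications for implementation

Ref. 6 recommends $\eta=2$ with a constant regularization of $0.001$. These settings have $\beta=0$, and removing the regularization gives $\beta=2$. Neither choice has a polynomial worst-case transient. Theorem 1 suggests two simple changes: keep $\eta=2$ and let the regularization decay as $t^{-1/2}$, or remove the regularization and take $0<\eta<1$.

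These are worst-case statements, and they do not conflict with the good performance reported for the original settings. We have not optimized the exponent $C$ in Theorem 1, and our proof makes it large. It cannot be smaller than $1/\beta$: for two rungs with uniform $\gamma$, the estimates move by only $O(t^\beta)$ in $t$ steps. For nonreversible kernels, (2) concerns the symmetrized dynamics, so $\tau$ may exceed the actual mixing time. Our results do not cover windows, multiple replicas, or history forgetting.

# Supplementary Materials

Sections S1–S5 prove Theorem 1 and assume $0<\beta<1$. Bounding additive functionals through Dirichlet forms and Feynman–Kac operators is a standard technique for fixed Markov processes,¹⁹ and the Poisson decomposition in Section S5 is standard in stochastic approximation.²⁰

## S1. Notation and deterministic bounds

The constant $C$ depends only on $(\eta,\theta,\epsilon)$ and may change between occurrences. In a statement about time $t$, $\tilde O(y)$ denotes a quantity bounded in absolute value by $(N\log3t)^Cy$. A time is *large* if it exceeds a suitable $N^C$. For any prescribed $c>0$, a factor $\tilde O(1)$ is at most $t^c$ at large times. We write $x\asymp y$ when $N^{-C}y\le x\le N^Cy$, and set $\alpha=(1-\beta)/3$.

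Write $\Delta x^u=x^{u+1}-x^u$. The *length* of a sequence of vectors is $\sum_u\|\Delta x^u\|_\infty$. We use summation by parts in the following form. If the partial sums of $x_u$ on an interval are bounded by $B$, then

$$
\Big|\sum\lambda_ux_u\Big|\le B\Big(\max|\lambda_u|+\sum|\Delta\lambda_u|\Big).
$$

For positive $\lambda$, the last sum is at most $\max\lambda_u$ times the length of $\log\lambda$.

Define $a_k^t=\log S_k^t$, $n_k^t=to_k^t$, and $q_k^t=p_k^{w^t}(X^{t+1})$. The recursions give

$$
\Delta a_k^t=\log\Big(1+\frac{q_k^t}{t\pi_k^t}\Big),\qquad
\Delta n_k^t=\frac{\mathbf 1\{\mathcal K^{t+1}=k\}}{\gamma_k^t}, \tag{S1}
$$

$$
\Delta\big[S_k^t(\mu_{ki}^t-\mu_{ki}^\star)\big]=\frac1t\,\frac{\rho_k(\psi_i-\mu_{ki}^\star)}{m_{w^t}}(X^{t+1}). \tag{S2}
$$

In particular, $1\le n_k^t\le Nt$ and $\max_kn_k^t\ge t/N$. Set

$$
\hat\pi_k^t=\frac{(o_k^t)^{-\eta}}{\sum_\ell(o_\ell^t)^{-\eta}}+\epsilon_t,\qquad
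g_t=\min\Big\{\sum_\ell(o_\ell^t)^{-\eta},\,t^\beta\Big\}.
$$

Then $\pi_k^t\asymp\hat\pi_k^t$, the sequence $g_t/t^\eta$ is nonincreasing, and

$$
N^{-C}g_t(o_k^t)^\eta\le1/\pi_k^t\le N^Cg_t. \tag{S3}
$$

The first inequality follows from $\epsilon_t\le1/g_t$ and $o_k^t\le N$. The second follows from $o_k^t\le N$ if the sum attains the minimum defining $g_t$. Otherwise, use $\epsilon_t=\epsilon t^{-\beta}$ when $\theta\le\eta$, and $\sum_\ell(o_\ell^t)^{-\eta}\le Nt^\beta$ when $\theta>\eta$. Consequently,

$$
0\le\Delta a_k^t\le N^Cq_k^tg_t/t\le N^Ct^{\beta-1}. \tag{S4}
$$

Each $n_k$ is monotone, as is $\epsilon_t$, so $\log\hat\pi$ has length $\tilde O(1)$ up to time $t$. The value $\mu_{ki}^{t+1}$ is a convex combination of $\mu_{ki}^t$ and $\psi_i(X^{t+1})$, with weight $1-e^{-\Delta a_k^t}$ on the latter. Hence $\|\Delta\log\gamma^t\|_\infty\le2N^2\max_k\Delta a_k^t$.

Let $G_t$ be the sum of the lengths of $\log w$ and $\log\gamma$ up to time $t$. These observations and (4) give the deterministic bound

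$$
G_t=\tilde O\Big(1+\max_{u<t}g_u\Big)=\tilde O(t^\beta). \tag{S5}
$$

## S2. Averaging with adaptive weights

**Proof of Proposition 1.** The bound $|\phi_w^\nu|\le1$ is immediate. Put $\bar f=\int f\rho$. Since $|\nu|\le N\rho$,

$$
\Big|\int\nu f^2\Big|=\Big|\int\nu(f-\bar f)(f+\bar f)\Big|\le2N\operatorname{Var}_\rho(f)^{1/2}\|f\|_{\gamma^\star}.
$$

Equations (1) and (2) give

$$
w_{\min}\operatorname{Var}_\rho(f)\le N\mathcal E_w(f),\qquad w_{\min}\|f\|_{\gamma^\star}^2\le\|f\|_w^2. \tag{S6}
$$

Therefore $w_{\min}|\int\nu f^2|\le2N^{3/2}\mathcal E_w(f)^{1/2}\|f\|_w$, which implies the claim. ∎

We remove the adaptivity by rounding the weights and counting the rounded paths. Fix $t\ge2$ and $G\in[1,t]$, and put $\zeta=(G/t)^{1/3}$. Set $v^1=w^1$. For $u>1$, keep $v^u=v^{u-1}$ if $\|\log w^u-\log v^{u-1}\|_\infty\le\zeta$. Otherwise, let $\log v^u$ be a point of $\log w^1+\zeta\mathbb Z^K$ nearest to $\log w^u$. Thus $\|\log v^u-\log w^u\|_\infty\le\zeta$ always.

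**Lemma 1.** *Suppose that, for each weight vector $v$, a function $\Phi_v$ satisfies $|\Phi_v|\le1$ and $\int\Phi_vf^2m_v\le\mathcal E_v(f)$ for all $f$. Outside an event of probability at most $\delta(Nt)^{-4}$, either $G_t>G$ or*

$$
\sum_{s\le u<t}\Phi_{v^u}(X^{u+1})\le\tilde O(t\zeta^2)\qquad\text{for every }s\le t.
$$

**Proof.** Note that $t\zeta^2=G/\zeta\ge G\ge1$. Between successive jumps of $v$, the path $\log w$ travels at least $\zeta/2$. On $\{G_t\le G\}$, the path $\log v$ therefore has at most $2G/\zeta$ jumps and length at most $3G$. Each jump is specified by a time and one of at most $(6G/\zeta+1)^K$ lattice points. There are thus $\exp\tilde O(t\zeta^2)$ possible paths.

Fix one such path $\mathbf v$, and let $B$ be the event that $v=\mathbf v$. Let $\mathbb Q$ be the law of the process $(X,\mathcal K)$ that has the same initial law but uses the deterministic weights $\mathbf v$. The likelihood ratio $d\mathbb P/d\mathbb Q$ is a product of ratios of rung probabilities. Whenever $v^u=\mathbf v^u$, the next factor lies in $[e^{-2\zeta},e^{2\zeta}]$ and has conditional $\mathbb Q$-mean one. Its conditional second moment is then at most $1+C\zeta^2$. By Cauchy–Schwarz, every event $A$ determined by time $t$ satisfies

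$$
\mathbb P(A\cap B)\le e^{Ct\zeta^2}\,\mathbb Q(A)^{1/2}. \tag{S7}
$$

For fixed $v$, consider the operator $U=e^{\Phi_v/2}P_ve^{\Phi_v/2}$ on $L^2(m_v)$. For real $f$, put $h=e^{\Phi_v/2}f$. Then

$$
\langle f,Uf\rangle=\|h\|_v^2-\mathcal E_v(h)\le\int(1-\Phi_v)h^2m_v\le\int e^{-\Phi_v}h^2m_v=\|f\|_v^2.
$$

Because $U$ preserves positivity, $|\langle f,Uf\rangle|\le\|f\|_v^2$ for complex $f$ as well. Berger's power inequality²¹ implies that an operator with this property has $\|U^r\|\le2$ for every $r\geq1$. Hence $\|(P_ve^{\Phi_v})^r\|\le2e$.

Now fix $s$, and split time at $s$ and at the jumps of $\mathbf v$. On the pieces before $s$, the transition operators are contractions. On each later piece, use the preceding bound. Changing between the norms of the normalized measures $m_v/|v|$ at the jumps costs at most $e^{3G}$ in total. The initial density is at most $Ne^{2N}m_{w^1}/|w^1|$. Therefore

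$$
\mathbb E_{\mathbb Q}\exp\sum_{s\le u<t}\Phi_{\mathbf v^u}(X^{u+1})\le Ne^{2N+3G}(2e)^{2G/\zeta+2}=\exp\tilde O(t\zeta^2).
$$

Apply Markov's inequality and (S7), and sum over $\mathbf v$ and $s$. Since $\log(1/\delta)\le N$, this proves the lemma. ∎

For the choice $\nu=\rho_k-m_w/|w|$, abbreviate

$$
\phi_k^u=\phi^\nu_{w^u}(X^{u+1})=\frac{w_{\min}^u}{w_k^u}q_k^u-\frac{w_{\min}^u}{|w^u|}. \tag{S8}
$$

**Lemma 2.** *There is an event $\Omega$ of probability at least $1-\delta/4$ on which, for all $1\le s\le t$ and all $k,i$,*

$$
\sum_{s\le u<t}\phi^\nu_{w^u}(X^{u+1})=\tilde O(t^{1-\alpha})\quad\text{for }\nu=\rho_k-\frac{m_w}{|w|}\text{ and }\nu=\frac{\rho_k(\psi_i-\mu^\star_{ki})}{2}, \tag{A}
$$

$$
\sum_{u<t}\frac{w_{\min}^u}{w_k^u}q_k^u\,\mathbf 1\{w_{\min}^u\le w_{\max}^u/t\}=\tilde O(t^{1-\alpha}), \tag{B}
$$

$$
n_k^t-n_k^s=\sum_{s\le u<t}q_k^u/\gamma_k^u+\tilde O(t^{1-\alpha}). \tag{C}
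$$

*For a given $t$ and any further fixed $\nu$ as in Proposition 1, (A) holds for all $s\le t$ with probability at least $1-\delta/8$.*

**Proof.** Fix $t\ge2$, and let $G=(N\log 3t)^Ct^\beta$ be the bound in (S5). If $G>t$, then $t=\tilde O(1)$ and the assertions are trivial. Otherwise, $\zeta=\tilde O(t^{-\alpha})$. For any function $\chi(v)\in[-1,1]$, Proposition 1 shows that

$$
\Phi_v=\zeta N^{-3}\big(\chi(v)\phi_v^\nu-\zeta\big)
$$

satisfies the hypotheses of Lemma 1. Outside the exceptional event, we obtain

$$
\sum_{s\le u<t}\chi(v^u)\phi_{v^u}^\nu(X^{u+1})\le\tilde O(t\zeta).
$$

Taking $\chi=\pm1$ and using $|\phi^\nu_{v^u}-\phi^\nu_{w^u}|\le C\zeta$ proves (A) and the last assertion.

For (B), take $\nu=\rho_k-m_v/|v|$ and $\chi(v)=\mathbf 1\{v_{\min}\le e^2v_{\max}/t\}$. The summand in (B) is at most $e^2\big(\chi(v^u)\phi^\nu_{v^u}(X^{u+1})+e^2/t\big)$.

For (C), the conditional mean of $\Delta n_k^u$ is $p_k^{w^u}(X^u)/\gamma_k^u$. By Azuma's inequality, replacing the increments by these means costs $\tilde O(\sqrt t)$, except with probability $\delta(Nt)^{-4}$. Replacing the means by $q_k^{u-1}/\gamma_k^{u-1}$ and shifting the index costs at most $2N(G_t+1)$.

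We have excluded at most $5N^2$ events for each $t$. A union bound completes the proof. ∎

## S3. Stability

The arguments in this section and the next are deterministic on $\Omega$.

**Lemma 3.** *On $\Omega$, the quantities $E_t$, $g_t$, $G_t$, $1/\pi_k^t$, and $1/o_k^t$ are all $\tilde O(1)$.*

**Proof.** Write $\bar E_t=\max_{u\le t}E_u$.

*Step 1: a large gain requires a large past error.* We claim that

$$
g_t\le N^C(1+\bar E_t)\qquad\text{for large }t. \tag{S9}
$$

The sequence $\lambda_u=u^{1+\eta}/g_u$ is increasing. Put $A_k=\sum_{u<t}\lambda_u\Delta a_k^u$. Summation by parts gives

$$
|A_j-A_k|\le4\bar E_t\,t^{1+\eta}/g_t. \tag{S10}
$$

Since $q_k^u/(u\pi_k^u)\le N^C$, we have $\Delta a_k^u\asymp q_k^u/(u\pi_k^u)$. By (S3),

$$
N^{-C}(n_k^u)^\eta q_k^u\le\lambda_u\Delta a_k^u\le N^Cu^\eta q_k^u.
$$

Choose $j$ with $n_j^t\ge t/N$. By (C), the values $q_j^u$ sum to at least $t/(4N^2)$ over the times $u<t$ at which $n_j^u\ge t/(2N)$. Hence $A_j\ge N^{-C}t^{1+\eta}$.

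Choose $k$ minimizing $o_k^t$. Again by (C),

$$
A_k\le N^Ct^{1+\eta}\big(o_k^t+\tilde O(t^{-\alpha})\big).
$$

If $A_k\ge A_j/2$, then $o_k^t\ge N^{-C}$ for large $t$, so $g_t\le N^C$. Otherwise, (S10) gives $g_t\le N^C\bar E_t$. This proves (S9).

*Step 2: a large error can grow only slowly.* Set $b_k^u=a_k^u-\log\hat\pi_k^u$ and $B_u=\max_kb_k^u-\min_kb_k^u$. Then $e^{-b_k^u}\asymp w_k^u$ and $B_u=E_u+\tilde O(1)$.

For large $u$, all increments $\Delta a_k^u$ lie in $[0,1]$. They cannot lower $\min_kb_k^u$, and they can raise the maximum only at rungs with $b_k^u\ge\max_\ell b_\ell^u-1$. Such rungs satisfy $w_k^u\le N^Cw_{\min}^u$. Thus (S4) yields

$$
\Delta B_u\le N^C\frac{g_u}{u}\sum_k\frac{w_{\min}^u}{w_k^u}q_k^u+2\|\Delta\log\hat\pi^u\|_\infty. \tag{S11}
$$

Call $u$ *steep* if $w_{\min}^u\le w_{\max}^u/(2u)$. For large $r$, apply (B) at time $2r$, together with (S9). The first term of (S11), summed over steep times $u<t$ in $[r,2r)$, is at most

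$$
(N\log6r)^Cr^{-\alpha}(1+\bar E_t).
$$

Choose a large $t_0=\lceil N^{C'}\rceil$ such that the sum of these bounds over $r=t_0,2t_0,4t_0,\dots$ is at most $(1+\bar E_t)/2$.

For $t\ge t_0$, let $s$ be the last nonsteep time in $[t_0,t]$, or $t_0$ if there is none. Then $B_s=\tilde O(1)$. In the first case this follows from the definition of steepness, and in the second from $E_{t_0}\le N+N^Ct_0$. The first term of (S11) at $u=s$ is at most $N^C$. Summing (S11) over $s\le u<t$ therefore gives

$$
E_t\le(N\log3t)^C+\bar E_t/2.
$$

This also holds for $t<t_0$. The right side is nondecreasing in $t$, so $\bar E_t=\tilde O(1)$.

Equations (S9), (S5), and (S3) now bound $g_t$, $G_t$, and $1/\pi_k^t$. Because $\beta>0$, we have $g_t<t^\beta$ for large $t$. Hence $\sum_k(o_k^t)^{-\eta}=g_t$, which bounds $1/o_k^t$. At earlier times, use $g_t\le t$ and $1/o_k^t\le t$. ∎

## S4. Proof of Theorem 1, part I

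Fix a large $s$, and put

$$
\omega=s^{-\alpha/2},\qquad Y_t=\sum_{s\le u<t}\frac1{u|w^u|}.
$$

By (6) and (S8),

$$
S_k^t-S_k^s-Y_t=\sum_{s\le u<t}\frac{\phi_k^u}{uw_{\min}^u}.
$$

On a block $[r,2r)\cap[s,t)$, Lemma 3 bounds the coefficient $1/(uw_{\min}^u)$ by $(N\log6r)^CS_{\max}^t/r$. It also bounds the length of its logarithm by $(N\log6r)^C$. Apply (A) and summation by parts on the blocks with $r=s,2s,4s,\dots$, and treat (S2) in the same way. For all $t\ge s$, we obtain

$$
|S_k^t-S_k^s-Y_t|\le\omega S_{\max}^t,\qquad
\left|S_k^t(\mu_{ki}^t-\mu_{ki}^\star)-S_k^s(\mu_{ki}^s-\mu_{ki}^\star)\right|\le\omega S_{\max}^t. \tag{S12}
$$

Measure $S$ and $Y$ in units of $S_{\max}^s$. Then $S_{\max}^t\le2(1+Y_t)$.

*Starting the growth.* Choose $k$ with $S_k^s=1$. Lemma 3 and (C) give

$$
\sum_{s\le u<s^2}q_k^u\ge s^2(N\log3s)^{-C}.
$$

On this interval, $\Delta S_k^u=S_k^uq_k^u/(u\pi_k^u)\ge q_k^u/s^2$. For large $s$, it follows that $S_k^{s^2}-1\ge30\omega$. Equation (S12) then gives $Y_{s^2}\ge8\omega$.

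*Continuing the growth.* For $t\ge s^2$, (S12) now implies

$$
S_{\min}^t\ge Y_t-2\omega(1+Y_t)\ge Y_t/2.
$$

Since $1/|w^t|\ge S_{\min}^t$, we have $Y_{t+1}\ge(1+\frac1{2t})Y_t$. Therefore $Y_t\ge8\omega\sqrt{t/s^2}$, which exceeds $1/\omega$ when $t\ge s^3$. For such $t$, (S12) gives

$$
|S_k^t/Y_t-1|\le5\omega,\qquad|\mu_{ki}^t-\mu_{ki}^\star|\le12\omega.
$$

Taking $s=\lfloor t^{1/3}\rfloor$ proves

$$
E_t+\|\mu^t-\mu^\star\|_\infty\le Ct^{-\alpha/6}\qquad\text{for large }t. \tag{S13}
$$

*The tilts.* By (S8), $q_k^u=w_k^u/|w^u|+(w_k^u/w_{\min}^u)\phi_k^u$. At large times, the first term is $\pi_k^u(1+O(E_u))$. The coefficient $w_k^u/(w_{\min}^u\gamma_k^u)$ and the length of its logarithm are then $\tilde O(1)$. Earlier times contribute only $\tilde O(1)$ to the counts. Thus (A) and (C) give, for all $s\le t$,

$$
n_k^t-n_k^s=\sum_{s\le u<t}\pi_k^u/\gamma_k^u+\tilde O(t^{1-\alpha/6}).
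$$

By (4), $n_j^u>n_k^u$ implies $\pi_j^u/\gamma_j^u\le\pi_k^u/\gamma_k^u$. Apply the last display from the last time $s\le t$ at which $n_j^s\le n_k^s$. It shows that $n_j^t-n_k^t\le\tilde O(t^{1-\alpha/6})$ for every pair $j,k$. Finally, (S1) and (S13) give

$$
\sum_k\gamma_k^\star n_k^t=t+\tilde O(t^{1-\alpha/6}).
$$

Hence $o_k^t=1+\tilde O(t^{-\alpha/6})$, and part I holds with exponent $c_0=\alpha/7$. ∎

## S5. Proof of Theorem 1, part II

Fix a large $t$, and put $s=\lceil t^{1/3}\rceil$. The pathwise estimates below hold on $\Omega$.

*Reduction to an additive functional.* Part I gives $S_k^uw_\ell^u=\gamma_\ell^\star(1+\tilde O(u^{-c_0}))$ for $u\ge s$. By (S1) and (S8),

$$
\Delta a_k^u=\frac1u\Big(1+\frac{\phi_k^u}{\gamma_{\min}^\star}\Big)+\tilde O(u^{-1-c_0}).
$$

Sum this using (A) on dyadic blocks, and put $\lambda=S_1^s/s$. We obtain

$$
S_k^u=\lambda u\big(1+\tilde O(s^{-c_0})\big),\qquad s\le u\le t.
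$$

The rescaled weights $\tilde w^u=\lambda uw^u$ are adapted and define the same kernels as $w^u$. They satisfy $\|\log\tilde w^u-\log\gamma^\star\|_\infty=\tilde O(s^{-c_0})$, and $\log\tilde w$ has length $\tilde O(1)$. With $\varphi_w=(\rho_j-\rho_k)/m_w$, equation (6) gives

$$
a_j^t-a_k^t=\frac{1+\tilde O(s^{-c_0})}{t}\Big(\sum_{s\le u<t}\varphi_{\tilde w^u}(X^{u+1})+O(s)\Big). \tag{S14}
$$

*A truncated Poisson equation.* Let $\mathcal W=\{w:\|\log w-\log\gamma^\star\|_\infty\le1\}$ and $Q_w=(I+P_w)/2$. For $w\in\mathcal W$ and $f$ with $m_w$-mean zero, (1) and (2) give

$$
\|Q_wf\|_w^2\le\|f\|_w^2-\tfrac12\mathcal E_w(f)\le\Big(1-\frac1{15N}\Big)\|f\|_w^2. \tag{S15}
$$

The function $\varphi_w$ has $m_w$-mean zero, and $|\varphi_w|\le eN$. Put $r=\lceil100N^2\log t\rceil$ and $f_w=\frac12\sum_{i=0}^{r-1}Q_w^i\varphi_w$. Then

$$
\varphi_w=f_w-P_wf_w+Q_w^r\varphi_w.
$$

In the supremum norm, the three functions on the right are bounded and Lipschitz in $\log w$ on $\mathcal W$, with constants $\tilde O(1)$.

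Define martingale differences

$$
D_u=f_{\tilde w^u}(X^{u+1})-P_{\tilde w^u}f_{\tilde w^u}(X^u),
$$

setting $D_u=0$ if $\tilde w^u\notin\mathcal W$. Let $R$ be the pointwise maximum of $|Q_w^r\varphi_w|$ over a $1/t$-net of $\mathcal W$ in logarithmic coordinates, with at most $(2t+1)^K$ points. Telescoping and the length bound on $\log\tilde w$ give

$$
\Big|\sum_{s\le u<t}\big(\varphi_{\tilde w^u}(X^{u+1})-D_u\big)\Big|\le\tilde O(1)+\sum_{s\le u<t}R(X^{u+1}). \tag{S16}
$$

*The remainder.* We have $0\le R\le eN$, and (S15) gives $\int R\rho\le1/t$. Hence

$$
\int Rf^2\rho\le2eN\operatorname{Var}_\rho(f)+\frac2t\|f\|_{\gamma^\star}^2.
$$

By (S6), the functions $\Phi_v=N^{-3}(v_{\min}R\rho/m_v-2/t)$ satisfy the hypotheses of Lemma 1. Apply that lemma with $G=\tilde O(1)$ equal to the bound on $G_t$ from Lemma 3. For $u\ge s$, the rounded weights satisfy $v_{\min}^u\rho/m_{v^u}\ge e^{-4}/N$. Outside a further event of probability at most $\delta/8$,

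$$
\sum_{s\le u<t}R(X^{u+1})=\tilde O(t^{1/3}). \tag{S17}
$$

*The variance.* Put $V=P_{\gamma^\star}(f_{\gamma^\star}^2)-(P_{\gamma^\star}f_{\gamma^\star})^2$. The conditional variance of $D_u$ is $V(X^u)+\tilde O(s^{-c_0})$. By (S15), $f_{\gamma^\star}$ is within $1/t$ in $L^2(\rho)$ of the solution used in (3). Therefore $\bar V=\int V\rho=\sigma_{jk}^2+\tilde O(1/t)$.

Apply the last assertion of Lemma 2 to $\nu=(V-\bar V)\rho/(1+\|V\|_\infty)$. For $u\ge s$,

$$
\phi_{w^u}^\nu=\frac{\gamma_{\min}^\star(V-\bar V)}{1+\|V\|_\infty}+\tilde O(s^{-c_0}).
$$

Outside another event of probability at most $\delta/8$, the conditional variances thus sum to at most the deterministic value

$$
W=t\sigma_{jk}^2+(N\log3t)^C\,ts^{-c_0}.
$$

Freedman's inequality²² states that if $|D_u|\le B$, then the probability that $|\sum D_u|\ge x$ while the conditional variances sum to at most $W$ is at most $2\exp(-x^2/(2W+2Bx))$. Here $B=\tilde O(1)$. The choice

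$$
x=\sqrt{2W\log(4/\delta)}+2B\log(4/\delta)
$$

makes this probability at most $\delta/2$.

The excluded events have total probability at most $\delta$. Substitute these bounds into (S14) and (S16), and use $\sigma_{jk}\le2N$. This proves part II with $c=c_0/7$. ∎

## S6. Proof of Theorem 2

### S6.1 The case $\beta=0$

If $\eta=0$, then $\pi=\gamma$, and we use the calculation below with $\epsilon=1$ and $t_0=K$. Otherwise $\theta=0$, and we set $t_0=\lceil(K/\epsilon)^{1+1/\eta}\rceil$. In either case, take $K=L\ge20$ and $s=3t_0$.

Let $\rho_k$ be uniform on $\{0,k\}\subset\{0,\dots,K\}$. The kernel $\mathcal T_k$ redraws from $\rho_k$ with probability $1/(2s)$ and otherwise stays in place. Then

$$
\operatorname{Var}_\rho(f)\le\frac1{2K}\sum_k(f(k)-f(0))^2=4s\,\mathcal E_{\gamma}(f).
$$

Start with $X^1=1$ and $Z^1=Z^\star$. The size of this problem is polynomial in $K$.

With probability at least $1/2$, the state remains at 1 through time $s$. For $t_0\le t<s$, we then have $q_1^t=1$ and $\pi_1^t\le2\epsilon/K$. Hence

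$$
a_1^s\ge\sum_{t_0\le t<s}\log\Big(1+\frac K{2\epsilon t}\Big)\ge\frac K{4\epsilon}.
$$

At all times, $\pi_k^t\ge\epsilon/K$ and $\sum_kq_k^t=1$, so $K^{-1}\sum_ka_k^t\le(1+\log t)/\epsilon$. Since $a_1$ is nondecreasing,

$$
E_t\ge\frac{K/4-1-\log t}{\epsilon}\ge\frac K{10}\qquad\text{for }s\le t\le e^{K/10}.
$$

### S6.2 The case $\beta\ge1$

Let $J_1,J_2,\dots$ be independent Bernoulli variables of mean $1/3$. By the strong law, there is an absolute constant $b\in(0,1)$ such that the event

$$
\max\Big\{1,\sum_{u<t}J_u\Big\}\ge bt\quad\text{for all }t\ge1 \tag{S18}
$$

has probability at least $3/4$. Define $\kappa$ by $e^\kappa=1+b/6$.

Use the three distributions of Section 1.4. Let $\mathcal T_1$ and $\mathcal T_2$ be Metropolis kernels with equiprobable proposals $x\pm1$, and let $\mathcal T_3$ be the identity. Then

$$
\operatorname{Var}_\rho(f)\le L\sum_{x<L}(f(x+1)-f(x))^2\le6L(L+1)\,\mathcal E_\gamma(f).
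$$

Start at $X^1=0$, with $S_1^1=S_3^1=\rho_1(0)$ and $S_2^1=\rho_2(0)$. This problem has size $O(L^2)$. Until the state reaches $L$, both $n_3=1$ and $S_3$ remain unchanged. We consider only this period.

*The weights track the state.* Define

$$
r_t(x)=\frac{\rho_2(x)/S_2^t}{\rho_1(x)/S_1^t},\qquad d(r)=\max(r,1/r)-1,\qquad y_k=\frac{q_k^t}{t\pi_k^t}.
$$

Put $r=r_t(X^{t+1})$ and $r'=r_{t+1}(X^{t+1})$. Since $y_2/y_1=r$, equation (S1) gives

$$
r'-1=\frac{r-1}{1+y_2},\qquad\frac1{r'}-1=\frac{1/r-1}{1+y_1}.
$$

Thus $d(r')=d(r)/(1+\max(y_1,y_2))$. We claim that, under a suitable coupling and on the event (S18),

$$
d(r_t(X^t))\le1,\qquad\min(n_1^t,n_2^t)\ge bt. \tag{S19}
$$

Both statements hold at $t=1$. Suppose they hold through time $t$.

Because $\eta,\theta\ge1$, we have $\pi_k^t\le1/n_k^t+1/(3t)$ for $k=1,2$. Hence

$$
\max(y_1,y_2)\ge\frac1{t(\pi_1^t+\pi_2^t)}\ge\frac b3.
$$

A state move increases $d$ to at most $2e^\kappa-1=1+b/3$, and the update reduces it to at most 1.

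Among rungs 1 and 2, a least-visited rung has the larger $\pi_k^t$. By (S19), it is selected with probability at least $1/3$. Couple the selection so that such a rung is chosen whenever $J_t=1$. If the smaller visit count is $h$, there have been at most $2h+1$ such selections, while $\min(n_1,n_2)=1+3h$. Thus (S18) gives the second statement of (S19) at time $t+1$, completing the induction.

*The sampler is trapped.* Under (S19), $\pi_2^t/\pi_1^t\ge(b/3)^\eta$. Rung 2 is therefore selected with probability at least $p_0=(b/3)^\eta/3$. Define $z>1$ by

$$
1/z=1-p_0(1-e^{-\kappa}).
$$

At an interior point, the state moves down with probability $1/2$ and up with probability at most $1/(2z)$. Thus $z^{X^t}$ has nonpositive conditional drift there, and drift at most $1/2$ at 0.

Stop the process when it reaches $L$ or when (S19) fails. The stopped value of $z^{X^t}$ has expectation at most $t$. So the probability that (S18) holds and the state reaches $L$ by time $t$ is at most $tz^{-L}$.

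With probability at least $1/2$, therefore, (S18) holds and $L$ is not reached by time $z^L/4$. Throughout this period, $a_1+a_2$ grows by at least $\log(1+b/3)$ per step, while $a_3$ is constant. Consequently,

$$
E_t\ge\tfrac12(t-1)\log(1+b/3)\qquad\text{for all }t\le z^L/4.
$$

This proves Theorem 2. ∎
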